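# Computation by Energy Descent: Turing Universality of Finite Hopfield Networks Without an External Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent network with symmetric weights descends an energy function, so its activity dies out. The known universality theorem for finite analog Hopfield networks, due to Šíma, Orponen and Antti-Poika, therefore drives the network with an external clock. We show that the clock is unnecessary when neurons are updated one at a time in cyclic order.

For every bounded, monotone, non-constant activation satisfying mild tameness and effectivity conditions, a single finite Hopfield network simulates a universal Turing machine. It converges to a designated state if the machine runs forever, and permanently leaves a fixed neighbourhood of that state if the machine halts. For piecewise linear activations, the weights are rational and the slowdown is a constant factor. Under parallel updates, in contrast, reachability for such piecewise linear networks is decidable.

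As consequences, the limiting objective of mean-field variational inference on one fixed Ising model cannot be approximated from the initialization, and it is undecidable whether coordinate descent on one fixed non-negative least-squares problem ever selects a given variable.

*Hopfield Networks, Real-Valued Computation, Coordinate Descent, O-Minimality.*

## 1. The Gap: Convergence Does Not Determine Computational Power

A finite recurrent network with unrestricted weights can simulate every Turing machine [2, 3]. Hopfield networks [1] have symmetric weights, and every update that changes the state lowers an energy. This property underlies their use as associative memories, optimizers and inference procedures. It also seems to rule out general computation, since a simulation must be able to run forever on a finite supply of energy.

Earlier work avoids the difficulty in one of two ways. Either the network grows with the computation [6, 7], or an external clock keeps it moving [4]. To our knowledge, the underlying question has remained unresolved:

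$$\textit{Can a single finite Hopfield network, with no external drive, simulate every Turing machine?}\tag{Q}$$

### 1.1 Universal Computation: Qualitative and Quantitative Guarantees

The energy controls the distance to an equilibrium much more tightly than the direction of approach. We encode the computation in that direction. The network keeps shrinking towards a degenerate equilibrium, and halting triggers an escape from it.

**Informal Theorem** (cf. Theorems 3.1–3.3). *Under cyclic updates, the answer to (Q) is yes for every tame squashing function. For piecewise linear squashing functions, the simulation takes linear time, and the answer becomes no under parallel updates.*

| Activation | Weights | External resource | Result |
|---|---|---|---|
| Saturated linear, sigmoid | Unrestricted | None | Universal [2, 3] |
| Threshold, saturated linear | Symmetric | Growing network | Space-bounded computation [6, 7] |
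| Saturated linear | Symmetric | Clock | Universal [4] |
| Any tame squashing function | Symmetric, cyclic updates | None | Universal (Theorem 3.1) |
| Piecewise linear | Symmetric, cyclic updates | None | Linear time (Theorem 3.2) |
| Piecewise linear | Symmetric, parallel updates | None | Decidable (Theorem 3.3) |

An external clock changes the energy function at every tick. A cyclic update order supplies no energy: each sweep applies the same map, and every step descends the same function.

### 1.2 Implications and Direct Consequences

1. **Variational inference.** Coordinate-ascent variational inference on an Ising model is a $\tanh$ Hopfield network. Its limiting objective can be uncomputable, even to constant accuracy (Corollary 4.1).
2. **Convex optimization.** Cyclic coordinate descent can perform universal computation while minimizing a convex quadratic over the non-negative orthant (Corollary 5.1).

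### 1.3 Related Work

#### 1.3.1 Symmetric Networks

The closest result is that of Šíma, Orponen and Antti-Poika [4]; see also the survey [5]. Orponen [6] simulates convergent asymmetric binary networks by symmetric ones, and Šíma and Orponen [7] do so in continuous time. In those two constructions, the number of neurons bounds the simulated memory. Convergence of discrete-time analog Hopfield networks is studied in [8, 9].

#### 1.3.2 Machines, Circuits and Flows

We use the stack encoding of Siegelmann and Sontag [2] and Branicky's two-phase method for iterating a map by a flow [12]. Polynomial flows simulating Turing machines appear in [13]; we need a bounded quadratic one that tolerates perturbations in every coordinate. Tao [14] proves universality for potential wells, where energy is conserved.

From Kratsios et al. [10] we take the dichotomy between piecewise linear activations and those with a point of non-zero curvature. We also follow their gate-by-gate approach, in which absolute values are built from squaring. Extracting products from a second-order Taylor term appears there and in [11]. These gadgets pass information in one direction, which symmetric weights do not permit. Overcoming that restriction is our main task.

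#### 1.3.3 Optimization and Dynamical Systems

Viewing coordinate descent as successive projection goes back to Kaczmarz and Hildreth [20]. Our slow-mode estimates are elementary forms of centre-manifold reduction [19]. Lemma D.1 follows the error-bound method of Luo and Tseng [17].

### 1.4 Organization of the Paper

Section 2 fixes the model and Section 3 states the results. Sections 4 and 5 give the applications. Section 6 explains the constructions, whose full proofs are in the appendices.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $s_+=\max\{s,0\}$. Scalar functions act coordinatewise. Piecewise linear functions have finitely many pieces.

### 2.1 Hopfield Networks

**Definition 2.1 (Hopfield Network).** Let $\sigma:\mathbb R\to\mathbb R$ be continuous and non-decreasing. A $\sigma$-*Hopfield network* consists of a symmetric matrix $W\in\mathbb R^{N\times N}$ with zero diagonal and a vector $b\in\mathbb R^N$. Its states lie in $\sigma(\mathbb R)^N$. A *sweep* performs
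$$u_i\leftarrow\sigma\big((Wu+b)_i\big)$$
for $i=1,\dots,N$ in order. The state after $t$ sweeps is $u_t$.

The *energy* is
$$E(u)=\sum_i\Psi(u_i)-\tfrac12u^\top Wu-b^\top u,\qquad \Psi(x)=\sup_s\Big(xs-\int_0^s\sigma\Big).$$
By the Fenchel–Young inequality, $\sigma(s)$ is the unique minimizer of $x\mapsto\Psi(x)-sx$. Each update therefore minimizes $E$ along one coordinate. A sweep strictly lowers $E$ unless $u$ is a *fixed point*, meaning $u=\sigma(Wu+b)$.

We may *normalize* $\sigma$ by replacing it with $k(\sigma(\theta+k's)-\sigma(\theta))$, where $kk'>0$. This amounts to an affine change of state and biases and a scalar multiple of $W$. It changes $E$ by an increasing affine map.

### 2.2 Tame Activations

A function is *definable* if its graph belongs to an o-minimal expansion of the real field. We need three standard facts [15]:

- Definable functions of one variable are piecewise $C^3$.
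- Definable sets have finitely many connected components.
- Any two points of a component are joined within it by a continuous path that is $C^1$ outside a finite set.

**Assumption 2.2.** The activation $\sigma$ satisfies:

1. **Squashing:** it is bounded, continuous and non-decreasing.
2. **Tameness:** it is definable.
3. **Effectivity:** it is computable and, if piecewise linear, has rational breakpoints and coefficients.

Examples are the saturated linear function and, by Wilkie's theorem [16], $\tanh$ and the logistic function.

If such a $\sigma$ is not piecewise linear, its second derivative is non-zero on some interval [10, Section 6.3]. By monotonicity, there is then a rational $\theta$ near which $\sigma$ is $C^3$ and
$$\sigma'(\theta)>0,\qquad\sigma''(\theta)\ne0.\tag{2.1}$$

### 2.3 Simulation of Machines

**Definition 2.3 (Simulation).** A network *simulates* a Turing machine $\mathcal M$ if there are a fixed point $u^*$, a constant $\delta>0$, and a computable map from input words $w$ to **rational** states $u_0(w)$ such that:

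1. if $\mathcal M$ does not halt on $w$, then $|u_t-u^*|<\delta/2$ for all $t$, and $u_t\to u^*$;
2. if $\mathcal M$ halts on $w$, then $|u_t-u^*|\ge\delta$ for all sufficiently large $t$.

The network, $u^*$ and $\delta$ do not depend on $w$. Throughout, $n$ is the length of $w$.

**Lemma 2.4 (Machine Map).** *For every $\mathcal M$ there is a map $F:\mathbb R^m\to\mathbb R^m$, computed by a rational ReLU network, with the following properties.*

1. *The configurations on input $w$ have computable rational codes $y_k\in[0,1]^m$ with $y_{k+1}=F(y_k)$. One coordinate $y_k^{\rm halt}$ is $0$ before halting and $1$ from then on.*
2. *Suppose $\tilde y_0=y_0+e_0$ and $\tilde y_{k+1}=F(\tilde y_k)+e_{k+1}$, where $\|e_k\|_\infty\le8^{-(n+k+2)}$. Then $\tilde y_k$ and $F(\tilde y_k)$ are within $1/32$ of $y_k$ and $y_{k+1}$, respectively, in the maximum norm.*

*Proof.* See Appendix A. ∎

## 3. Main Results

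### 3.1 Main Qualitative Result: Characterization of Universality

**Theorem 3.1 (Universality Without a Clock).** *Under Assumption 2.2, the following are equivalent.*

1. *The activation $\sigma$ is not constant.*
2. *Every Turing machine is simulated by a $\sigma$-Hopfield network with computable weights and biases.*

*If $\sigma$ is not piecewise linear, the conclusions of Definition 2.3 hold for all initial states in an open neighbourhood of $u_0(w)$.*

*Proof.* See Appendix C. ∎

Applying the theorem to a universal machine answers (Q).

### 3.2 Main Quantitative Result: Constant Slowdown

**Theorem 3.2 (Linear-Time Simulation).** *Let $\sigma$ be ReLU, or a non-constant piecewise linear function satisfying Assumption 2.2. Every multitape Turing machine is simulated by a rational $\sigma$-Hopfield network, with initial states of bit length $O(n+1)$. If the machine halts in $T$ steps, then $|u_t-u^*|\ge\delta$ for all $t\ge C(T+1)$, where $C$ is independent of the input.*

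*Proof.* See Appendix B. ∎

### 3.3 The Role of the Update Order

**Theorem 3.3 (Parallel Updates Are Decidable).** *Let $\sigma$ be piecewise linear and satisfy Assumption 2.2. Let $W$ be symmetric, with any diagonal, and consider $u_{t+1}=\sigma(Wu_t+b)$. Along each parity of $t$, every pre-activation eventually stays in one closed linear piece of $\sigma$.*

*Given rational $W,b,u_0$, one can compute $\lim u_{2k}$ and $\lim u_{2k+1}$ exactly, and decide whether the trajectory meets a given semialgebraic set defined over $\mathbb Q$.*

*Proof.* See Appendix D. ∎

For rational saturated linear networks, an external drive is thus needed under parallel updates and is not needed under cyclic ones.

**Remark 3.4 (Scope).** These results concern exact real arithmetic. For activations that are not piecewise linear, our simulation is very slow and we claim no efficiency bound.

## 4. Implication I: Mean-Field Inference Has Uncomputable Limits

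Consider an Ising distribution proportional to $\exp(\frac12s^\top Ws+b^\top s)$ on $\{-1,1\}^N$. For a product distribution with means $u$, the evidence lower bound is $N\log2-E(u)$, with $\sigma=\tanh$. Coordinate-ascent variational inference (CAVI) performs exactly the sweeps of Definition 2.1.

**Corollary 4.1.** *There are a finite Ising model with computable parameters and a constant $\Delta>0$ such that no algorithm, given rational initial means, approximates the limiting objective of cyclic CAVI within $\Delta$.*

*Proof.* Apply Proposition 6.3 below to a universal machine. Each trajectory stays in a compact subset of $(-1,1)^N$, where $E$ is smooth, so its limiting energy is that of a fixed point. The fixed points form a definable set on which $\nabla E=0$. They therefore have finitely many energies.

The limiting energy is $E(u^*)$ on non-halting inputs and is strictly smaller on halting inputs. The gap is consequently at least some fixed $3\Delta>0$, and an approximation within $\Delta$ would decide halting. ∎

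## 5. Implication II: Convex Coordinate Descent Simulates Turing Machines

**Corollary 5.1.** *There are a rational matrix $A$, a rational vector $y$ and an index $j$ for which the following is undecidable. Given rational $u_0\ge0$, does cyclic exact coordinate descent for*
$$\min_{u\ge0}\ \tfrac12|Au-y|^2$$
*ever make coordinate $j$ positive?*

*Proof.* Use the network of Appendix B for ReLU and a universal machine, omitting the two neurons of Step 4. Its energy is $\frac12|A(u-u^*)|^2$ plus a constant. Its halting neuron becomes positive exactly when the machine halts. ∎

## 6. Explanation of the Proof Technique: Computing at a Vanishing Scale

In the piecewise linear case, neurons on a linear piece act as orthogonal projections. Suitable sequences of projections realize any small rational matrix, symmetric or not. Since ReLU is positively homogeneous, the resulting loss of amplitude does not affect the computation.

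The remaining activations require three steps. In this section, $\sigma$ satisfies Assumption 2.2 and (2.1).

### 6.1 Step 1: Non-Symmetric Slow Dynamics

Near a degenerate fixed point, a sweep resembles a preconditioned gradient step. The update order lets us make the preconditioner non-symmetric.

**Proposition 6.1 (Slow Modes).** *Let $G$ be a rational cubic form and $M$ a rational matrix with $\|M-I\|\le1/4$. There are a network, a fixed point $u^*$ and linear maps $B,\pi$ with $\pi B=I$, all computable, and constants $\alpha,\alpha',\delta_1>0$, with the following property.*

*Write $x_t=u_t-u^*$ and $z_t=\pi x_t$. If $|x_0-Bz_0|<|z_0|^2$, then, as long as $|z_t|\le\delta_1$,*
$$\begin{aligned}x_t&=Bz_t+O(|z_t|^2),\\ z_{t+1}&=z_t-\alpha M\nabla G(z_t)+O(|z_t|^3),\\ E(u_t)-E(u^*)&=\alpha'G(z_t)+O(|z_t|^4).\end{aligned}$$

### 6.2 Step 2: A Quadratic Flow That Tolerates Fading Errors

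**Proposition 6.2 (Quadratic Flow).** *For every $\mathcal M$ there are a rational polynomial vector field $P$ of degree at most two, a constant $K$, and rational data $q_w$ and $\varepsilon_w\in(0,1)$ computable from $w$, with the following property. Let $q$ be locally Lipschitz on an interval starting at $0$, with*
$$|q(0)-q_w|<\varepsilon_w,\qquad|q'(s)-P(q(s))|\le\varepsilon_we^{-s/2}\quad\text{a.e.}$$
*Then $|q|\le K$. If $\mathcal M$ does not halt on $w$, a designated coordinate satisfies $q^{\rm halt}\le1/4$ throughout. If $\mathcal M$ halts and the interval is $[0,\infty)$, then eventually $q^{\rm halt}\ge3/4$.*

### 6.3 Step 3: Rescaling Twice

We divide the slow variables by one decaying coordinate. This produces an apparent expansion, which cancels the damping and leaves a non-symmetric linear term. Along the kernel of that term we can prescribe any homogeneous quadratic field. A second division produces the flow of Proposition 6.2.

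**Proposition 6.3 (Halting Lowers the Energy).** *For every $\mathcal M$ there is a computable network with a fixed point $u^*$ such that, for every $\delta>0$, some computable map $w\mapsto u_0(w)\in\mathbb Q^N$ has the following property. From every state in a neighbourhood of $u_0(w)$:*

1. *if $\mathcal M$ does not halt, then $|u_t-u^*|<\delta/2$ for all $t$ and $u_t\to u^*$;*
2. *if $\mathcal M$ halts, then $E(u_t)<E(u^*)$ for some $t$.*

The three propositions are proved in Appendix C.

### 6.4 Key Technical Detail: From a Small Drop to a Fixed Margin

The energy drop in Proposition 6.3 can be arbitrarily small. Definability forces all fixed points near $u^*$ to have the same energy. A trajectory below that level therefore cannot settle nearby, which gives a margin independent of the input.

## 7. Conclusion

Symmetry and energy descent do not prevent a finite network from being a universal computer. For piecewise linear squashing functions, the update order alone separates linear-time universality from decidability.

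### 7.1 Future Work

We leave open whether $\tanh$ Hopfield networks can simulate machines with polynomial slowdown. We also do not settle smooth activations under parallel or continuous-time updates, where the non-symmetry used in Proposition 6.1 is unavailable.

## Appendix A. Proof of Lemma 2.4

With constant slowdown, replace $\mathcal M$ by a machine with finitely many binary stacks and an absorbing halting state. Code the control state by a standard basis vector. Following [2], code a stack $w_1\cdots w_h$, top first, by $\sum_i(2w_i+1)4^{-i}$.

This number lies in $\{0\}$, $[1/4,1/2]$ or $[3/4,1]$, according as the stack is empty or has top symbol $0$ or $1$. Pushing and popping a symbol $a$ are the maps
$$y\mapsto(y+2a+1)/4,\qquad y\mapsto4y-2a-1.$$

Each choice of control state and stack tops gives a box on which the transition is affine, with constant state coordinates. Enlarge each box by $1/16$ in the maximum norm. The enlarged boxes $\square$ are disjoint. If $A_\square$ is the corresponding affine map, set
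$$F_i(y)=\sum_\square\big(A_{\square,i}(y)-C\operatorname{dist}_{\ell^1}(y,\square)\big)_+.$$
The distance is a sum of ReLUs. For a large integer $C$, we have $F=(A_\square)_+$ on $\square$. This proves (1).

For a stack of height $h$, consider $4^h$ times the error in its code. Pushing and popping preserve this quantity, and taking positive parts cannot increase it. At step $k$ we have $h\le n+k$, so $e_k$ adds at most $2^{-(n+k)}/64$. The total is at most $1/32$. The state coordinates are reset exactly by $F$. By induction, $\tilde y_k$ lies in the correct box and (2) holds. ∎

## Appendix B. Proof of Theorem 3.2

The leftmost piece of $\sigma$ is constant. Normalize so that $\sigma(s)=0$ for $s\le0$ and $\sigma(s)=s$ on $[0,1]$.

Arrange the layers of $F$ in a cycle, update them simultaneously, and initialize them with the forward pass of $y_0$. Since codes are non-negative, this gives a rational recurrence
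$$s_{k+1}=(Us_k+U_0)_+\in\mathbb R^d$$
that performs one machine step in a fixed number of iterations. It has an input-independent bound $\|s_k\|_\infty\le K_0$, with $K_0$ an integer. One coordinate is $0$ until the simulated machine halts, and is then $1$.

### Step 1: Neurons as Projections

Let $A$ have rational unit columns $a_i$. Designate each neuron as *linear*, with $u_i^*=1/2$, or *rectifying*, with $u_i^*=0$. Put
$$W=I-A^\top A,\qquad b=A^\top Au^*,\qquad r=A(u-u^*).$$
Then $W$ is symmetric with zero diagonal, and the update is $u_i\leftarrow\sigma(u_i-\langle a_i,r\rangle)$. We call the coordinates of $r$ *registers*.

While its pre-activation lies in $[0,1]$, a linear neuron performs the projection
$$r\leftarrow r-\langle a_i,r\rangle a_i.$$
A standard basis vector erases one register.

### Step 2: Realizing Small Matrices

**Lemma B.1.** *For every $m$ there is $\epsilon_m>0$ with the following property. For every rational $m\times m$ matrix $\Lambda$ with $\|\Lambda\|\le\epsilon_m$, some finite sequence of projections along rational unit vectors sends $(y,0)$ to $(\Lambda y,0)$ for all $y\in\mathbb R^m$. The second block consists of scratch registers. The sequence includes an erasure of each main register.*

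*Proof.* Put $\epsilon=\frac14(3/4)^m$. We first move $\Lambda_1y$ into an empty target block, for rational $\Lambda_1$ with $\|\Lambda_1\|\le\epsilon$.

Let $g_j\in\mathbb Q^m$ satisfy $|g_j|\le1/2$. Take the vector equal to $g_j$ on the source block and to $-1/2$ on target register $j$. By Lagrange's four-square theorem, it extends to a rational unit vector using four further empty registers.

If the source holds $y'$, projection along this vector writes $\frac12\langle g_j,y'\rangle$ into register $j$. It replaces the source by $(I-g_jg_j^\top)y'$. Erase the four extra registers afterwards.

Before the $j$th such step, the source holds $D_jy$ for a known rational matrix with $\|D_j^{-1}\|\le(4/3)^m$. Choose $g_j^\top$ to be twice the $j$th row of $\Lambda_1D_j^{-1}$. Then $|g_j|\le1/2$, and register $j$ receives $(\Lambda_1y)_j$. Finally, erase the source.

Perform this move with $\Lambda_1=\Lambda/\epsilon$, and move back with $\epsilon I$. Thus $\epsilon_m=\epsilon^2$ suffices. ∎

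### Step 3: The Simulation

Use main registers $(P,Q,c_0,c_1)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^2$. Consider the linear map
$$(P,Q,c_0,c_1)\mapsto(D,D,\lambda c_1,\lambda c_0),$$
where
$$D=\lambda^2U(P-Q)+\Gamma^{-1}\big(\lambda c_1U_0-2K_0c_0\mathbf 1\big).$$
Choose rational $\lambda\in(0,1)$ small, and then rational $\Gamma$ large, so that Lemma B.1 applies and $\|\lambda^2U\|_{\infty\to\infty}\le1$.

Introduce one linear neuron for each projection, in order. After them place $d$ rectifying neurons, the $j$th having as its column the negative basis vector of register $P_j$. Write $h$ for their states. While pre-activations are at most $1$, they perform
$$h^{\rm new}=(h+P)_+,\qquad P\leftarrow P-(h^{\rm new}-h).$$

Start at $u^*$, except that $h_0=\epsilon_0s_0$ and one neuron erasing $c_0$ is displaced by $\epsilon_0\Gamma$. The registers then hold $P=-h_0$ and $c_0=\epsilon_0\Gamma$, and are otherwise zero. Set $h_{-1}=0$.

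After sweep $t$ we have $P-Q=h_{t-1}-h_t$. Moreover, $c_{t\bmod2}=\epsilon_0\Gamma\lambda^t$ and the other $c$-register is zero. Hence
$$h_{t+1}=\big(h_t+\lambda^2U(h_{t-1}-h_t)+\epsilon_0\lambda^tf_t\big)_+,\qquad f_t=\begin{cases}-2K_0\mathbf 1,&t\text{ even},\\ \lambda U_0,&t\text{ odd}.\end{cases}$$
The solution is
$$h_{2k}=\epsilon_0\lambda^{2k}s_k,\qquad h_{2k+1}=0.\tag{B.1}$$
Indeed, for $t=2k$ the argument of the positive part is $\epsilon_0\lambda^{2k}\big((I-\lambda^2U)s_k-2K_0\mathbf 1\big)\le0$. For $t=2k+1$ it is $\epsilon_0\lambda^{2k+2}(Us_k+U_0)$.

Projections do not increase norms, so $r=O(\epsilon_0\lambda^t)$ throughout sweep $t+1$. Each linear neuron therefore moves by $O(\epsilon_0)$ in total. A small rational $\epsilon_0$, independent of $w$, keeps all pre-activations in the assumed ranges and gives $|u_t-u^*|<1/2$.

The trajectory converges, but we must still arrange that the linear neurons converge to $u^*$. Let $R_t$ be the main registers after sweep $t$. The displacement of the linear neurons in sweep $t+1$ is a fixed rational linear function of $R_t$. Summing over $t\ge0$ gives
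$$\sum_t(P_t-Q_t)=h_{-1}-\lim_th_t=0.$$
The sums of $c_0$ and $c_1$ are rational geometric series. Since $Q_0=0$ and $Q_{t+1}$ is the value of $D$ computed from $R_t$, the sum $\sum_tR_t$ is rational and independent of $w$.

The initial states of the linear neurons are also independent of $w$. Thus all these trajectories converge to one rational fixed point $u^{**}$, with $A(u^{**}-u^*)=0$ and $|u^{**}-u^*|=O(\epsilon_0)$. Rename $u^{**}$ as $u^*$. This changes neither $W$ nor $b$, and $|u_t-u^*|<1/2$ still holds for small $\epsilon_0$.

### Step 4: Amplifying the Halting Signal

Append two neurons $o,o'$ with zero biases and zero initial and reference states. Give their connection weight $2$, and connect $o$ to the halting rectifier with weight $1$. Until that rectifier becomes positive, both new neurons stay at zero and have no effect.

If the machine halts in $T$ steps, (B.1) gives $o\ge\epsilon_0\lambda^{O(T+1)}$ within $O(T+1)$ sweeps. All states are non-negative. Whatever the other neurons do afterwards, updates therefore give
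$$o'\ge\min\{2o,1\},\qquad o\ge\min\{2o',1\}.$$
After $O(T+1)$ further sweeps, $o'\ge1$ permanently. Take $\delta=1$ and undo the normalization. ∎

## Appendix C. Proof of Theorem 3.1

Differential inequalities below hold almost everywhere. Simultaneous bounds are proved by considering the first time at which one could fail.

### C.1 Proof of Proposition 6.1

**Normalization.** With $\theta$ from (2.1), normalize using $k=-\sigma''(\theta)/(2\sigma'(\theta)^2)$ and $k'=1/(k\sigma'(\theta))$. These constants are computable by finite differences. Now
$$\sigma(s)=s-s^2+O(|s|^3).$$
We take $b=0$ and $u^*=0$.

Write $M^{-1}=S+A$, with $S$ symmetric and $A$ antisymmetric. Since $\|M^{-1}-I\|\le1/3$, the matrix $J=S^{-1/2}AS^{-1/2}$ satisfies $\|J\|\le1/2$. After changing coordinates by $S^{1/2}$, we may assume $M=(I+J)^{-1}$.

**Weights.** Cubes of linear forms span the cubic forms, so we can write $G(z)=\sum_j\langle g_j,z\rangle^3$. Choose a small rational $\epsilon>0$ and vectors $h_l$ with
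$$\epsilon^2\sum_jg_jg_j^\top+2\sum_lh_lh_l^\top=I.$$
Let $B_0$ have rows $\epsilon g_j^\top$ and $\pm h_l^\top$. Then
$$B_0^\top B_0=I,\qquad\sum_i(B_0z)_i^3=\epsilon^3G(z).$$
All entries can be taken algebraic. Let $B$ consist of three stacked copies of $B_0$.

Use three groups of neurons, updated in order, with zero weights within each group. Set
$$W_{21}=W_{32}=W_{13}=\tfrac12B_0(I-3J)B_0^\top,$$
and define the other blocks by symmetry. Equivalently,
$$W=\tfrac12(\mathbf 1\mathbf 1^\top-I_3)\otimes B_0B_0^\top-\tfrac32\,\Omega\otimes B_0JB_0^\top,$$
where $\Omega$ is antisymmetric, $\Omega\mathbf 1=0$ and $\|\Omega\|=\sqrt3$.

The matrix $H=I-W$ preserves three mutually orthogonal subspaces:

- On $\mathbb R^3\otimes(\operatorname{ran}B_0)^\perp$, it is the identity.
- On $\mathbf 1\otimes\operatorname{ran}B_0$, it is zero.
- On $\mathbf 1^\perp\otimes\operatorname{ran}B_0$, its eigenvalues are at least $\frac32(1-\sqrt3/2)>0$.

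Thus $H\succeq0$ and $\ker H=\operatorname{ran}B$. Let $W_<$ be the strictly lower triangular part of $W$, and put $D=I-W_<$. Summing the three lower blocks gives
$$B^\top DB=\tfrac32(I+J).$$
Hence $\pi=\frac23MB^\top D$ satisfies $\pi B=I$.

**Dynamics.** If a sweep sends $x$ to $x^+$, its pre-activations are $s=Wx+W_<(x^+-x)$. Therefore
$$D(x^+-x)=-Hx-s^2+O(|x|^3).\tag{C.1}$$
Put $|x|_H^2=x^\top Hx$. Since $D+D^\top-H=I$,
$$|x-D^{-1}Hx|_H^2=|x|_H^2-|D^{-1}Hx|^2.$$
It follows that $|x^+|_H\le\vartheta|x|_H+O(|x|^2)$ for some $\vartheta<1$.

Write $z=\pi x$. We have $x-Bz=O(|x|_H)$, because $I-B\pi$ vanishes on $\ker H$. Multiplying (C.1) by $B^\top$ gives $z^+-z=O(|x|^2)$.

These estimates show that $|x|_H\le C_1|z|^2$ is preserved by a sweep while $|z|\le\delta_1$, if we first choose $C_1$ large and then $\delta_1$ small. It holds initially by hypothesis.

Under this bound, $x$ and $s$ both equal $Bz+O(|z|^2)$. Since $B^\top(Bz)^2=\epsilon^3\nabla G(z)$, equation (C.1) yields
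$$z^+-z=-\tfrac23\epsilon^3M\nabla G(z)+O(|z|^3).$$
Finally, $\Psi'(x)=\sigma^{-1}(x)=x+x^2+O(|x|^3)$ near zero, so
$$E(x)-E(0)=\tfrac12|x|_H^2+\tfrac13\sum_ix_i^3+O(|x|^4)=\epsilon^3G(z)+O(|z|^4).\qquad∎$$

### C.2 Proof of Proposition 6.2

**The system.** With $F$ from Lemma 2.4, define
$$\Phi(c,X,Y)=\big((c_2)_+(F(Y)-X),\ (-c_2)_+(X-Y)\big),\qquad c\in\mathbb R^2.$$
Write $\Phi$ as a circuit with gates $g_1,\dots,g_J$. Each gate is a product $\ell_j\tilde\ell_j$ or an absolute value $|\ell_j|$, where $\ell_j,\tilde\ell_j$ are affine in the inputs and earlier gates. The output is an affine expression $\hat\Phi$ in the inputs and gates.

Put $\eta=3^{-J}/4$. Treating the gates as variables, let $P$ be the system
$$\mu'=-\mu^2,\qquad\nu'=-(1-\eta)\mu\nu,\qquad c'=\eta\mu(-c_2,c_1),\qquad(X,Y)'=\nu\hat\Phi,$$
$$g_j'=\begin{cases}\ell_j\tilde\ell_j-g_j&\text{for a product},\\ \ell_j^2-g_j^2+\nu&\text{for an absolute value}.\end{cases}$$
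Let $S_0=(C_08^n)^{1/\eta}$, with $C_0$ a large fixed integer. The point $q_w$ has
$$\mu=S_0^{-1},\quad\nu=S_0^{\eta-1},\quad c=(0,1),\quad X=Y=y_0,$$
and exact gate values. Set $\varepsilon_w=S_0^{-4}$ and $S=S_0+s$. For $S_0\ge8$, the perturbation is at most $S^{-4}$. Implied constants below do not depend on $w$ or $C_0$.

**The oscillator.** While $\mu S\in[1/2,2]$, we have $(1/\mu)'=1+O(S^{-2})$. Thus $1/\mu=S+O(1/S_0)$ throughout. In the same way, $(\log(\nu S^{1-\eta}))'=O(S^{-2})$. For large $C_0$, the polar angle $\omega$ of $c$ and the other variables satisfy
$$\nu S^{1-\eta}\in[\tfrac12,2],\qquad|c|\in[\tfrac12,2],\qquad\omega'\in\Big[\frac{\eta}{2S},\frac{2\eta}S\Big].\tag{C.2}$$

**The gates.** Assume for now that $\|(X,Y)\|_\infty\le2$. Let $g_j^*$ be the exact gate value at the current $(c,X,Y)$. Put $b_j=S^{-3^{-j}/2}$ for $0\le j\le J$, so that $b_{j-1}=b_j^3$. We claim that $|g_j-g_j^*|<b_j$ for every gate.

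While these bounds hold, $c,X,Y$ and the $g_j^*$ move at speed $O(\nu)=O(b_0)$. An absolute-value variable stays above $-1/S$, because the term $\nu$ dominates near that boundary. For such a gate,
$$g_j'=-(g_j-g_j^*)(g_j+g_j^*)+O(b_{j-1}),\qquad g_j+g_j^*\ge|g_j-g_j^*|-2/S.$$
For a product gate, $g_j'=-(g_j-g_j^*)+O(b_{j-1})$. In both cases,
$$|g_j-g_j^*|'\le-|g_j-g_j^*|^2+O(b_j^3).$$
Since $b_j'=O(1/S)=O(b_j^3)$, the error cannot reach $b_j$ when $C_0$ is large. This proves the claim and gives
$$(X,Y)'=\nu\Phi(c,X,Y)+O(S^{-1-\eta}).$$

**The iteration.** Let $s_0=0$. For $k\ge1$, let $s_k$ be the time at which $\omega=k\pi$, and put $S_k=S_0+s_k$. By (C.2), $S_{2k}^{-\eta}\le5S_0^{-\eta}8^{-k}$.

On $[s_{2k},s_{2k+1}]$ we have $c_2\ge0$, so $Y$ changes by $O(S_{2k}^{-\eta})$. Variation of constants gives
$$X(s)=\chi X(s_{2k})+(1-\chi)F(Y(s_{2k}))+O(S_{2k}^{-\eta}),\qquad\chi=\exp\Big(-\int_{s_{2k}}^s\nu c_2\Big).$$
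By (C.2), the integral over the whole interval is at least a positive constant times $S_{2k}^\eta$. Thus $\chi=O(S_{2k}^{-\eta})$ at its end.

On the next interval, the same argument holds $X$ nearly fixed and moves $Y$ to $X$. Consequently,
$$Y(s_{2k+2})=F(Y(s_{2k}))+O(C_0^{-1}8^{-n-k}).$$
For large $C_0$, Lemma 2.4(2) applies inductively. During $[s_{2k},s_{2k+2}]$, both $X$ and $Y$ stay within $1/8$, in the maximum norm, of the segment from $y_k$ to $y_{k+1}$. This justifies the assumed bound on $(X,Y)$. Take $q^{\rm halt}=Y^{\rm halt}$. On an infinite time interval, (C.2) gives infinitely many turns, which proves the last assertion. ∎

### C.3 Proof of Proposition 6.3

**The cubic form.** Take $P$ and $K$ from Proposition 6.2. For $v=(v_0,\bar v)$, set
$$V(v)=\big(0,\ v_0^2P(\bar v/v_0)\big)-v_0v,\qquad\ell(v)=\bar v^{\rm halt}-v_0/2.$$
Thus $V$ is a homogeneous quadratic polynomial map.

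Let $\xi=(a,p,\zeta)$, where $a,p$ have the dimension of $v$ and $\zeta\in\mathbb R$. For a large integer $\kappa$, define
$$L\xi=\tfrac18(-p,-p,\ell(a)),\qquad f(\xi)=\langle p,V(a)\rangle-\tfrac\kappa3\zeta^3.$$
Since $\|L\|<1/4$, Proposition 6.1 applies to
$$G(r,\bar z)=\tfrac13r^3+\tfrac12r|\bar z|^2+f(\bar z),\qquad M=\operatorname{diag}(1,I-L).$$

**First rescaling.** Interpolate $z_t$ linearly. Then $dz/dt=-\alpha M\nabla G(z)+O(|z|^3)$. Write $z=(r,r\xi)$ and $\beta=|\xi|^2/2$, and change time by $d\tau=\alpha r\,dt$. Primes now denote $\tau$-derivatives.

While $r>0$ is small and $\xi$ lies in a fixed bounded set,
$$r'=-r(1+\beta+e),\qquad\xi'=\beta\xi+L\xi-(I-L)\nabla f(\xi)+e.$$
Each occurrence of $e$ denotes a term of norm at most $C_\kappa r$. With $v=a-p$, the second equation becomes
$$\begin{aligned}v'&=\beta v+V(a)-DV(a)^\top p+e,\\ p'&=(\beta-\tfrac18)p-\tfrac98V(a)+e,\\ \zeta'&=\beta\zeta+\kappa\zeta^2+\tfrac18\ell\big(a+DV(a)^\top p\big)+e.\end{aligned}\tag{C.3}$$

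**Second rescaling and initial states.** Write $v=(\rho,\rho q)$. Require initially that
$$\begin{gathered}|x-Bz|<|z|^2,\qquad0<\rho<\epsilon_*\varepsilon_w,\qquad0<r<\rho^4,\\ |p|<\rho^2,\qquad-\tfrac12\sqrt\rho<\zeta<0,\qquad|q-q_w|<\varepsilon_w.\end{gathered}$$
These strict inequalities between computable functions define a non-empty open set of states. Exhaustive search finds a rational point $u_0(w)$ in it.

In the two phases below, constants $C,C_2,C_3$ and implied constants are independent of $\kappa$ and $w$. We choose $\kappa$ after them. The small rational $\epsilon_*$ is chosen last and is independent of $w$.

**Phase I: Computation.** Consider the maximal interval on which
$$0<r<\rho^4,\qquad|p|<C_2\rho^2,\qquad|\zeta|<\tfrac12\sqrt\rho,\qquad|q|<K+1.\tag{C.4}$$
For small $\rho$, we have $|e|\le\rho^3$ and $\beta\le\rho/4$. Equation (C.3) gives $v'=\beta v+V(v)+O(\rho^3)$, and hence
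$$-2\rho^2\le\rho'\le-\tfrac12\rho^2,\qquad q'=\rho\big(P(q)+O(\rho)\big),\tag{C.5}$$
$$\zeta'=\kappa\zeta^2+\tfrac18\rho\,(q^{\rm halt}-\tfrac12)+O(\rho^{3/2}).\tag{C.6}$$
In particular, $\rho$ stays positive and small. We check the bounds in (C.4).

- The bound on $r$ persists, since $-2\le(\log r)'\le-1/2<4(\log\rho)'$.
- We have $|p|'\le-|p|/16+C\rho^2$, with $C$ independent of $C_2$ for small $\rho$. Since $(\rho^2)'=O(\rho^3)$, the bound on $p$ persists for large $C_2$.
- In the time $ds=\rho\,d\tau$, equation (C.5) gives $\rho\le\epsilon_*\varepsilon_we^{-s/2}$. Proposition 6.2 therefore applies to $q$ and gives $|q|\le K$.
- For large $\kappa$, equation (C.6) prevents $\zeta$ from reaching $-\sqrt\rho/2$.

Phase I can thus end only at $\zeta=\sqrt\rho/2$.

If it never ends, then $dr/dt$ lies between two negative multiples of $r^2$. Hence $r\to0$ and $\tau\to\infty$. By (C.5), also $s\to\infty$.

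Suppose that $\mathcal M$ does not halt. Then $q^{\rm halt}\le1/4$, and (C.6) keeps $\zeta$ negative. Phase I lasts forever, and $|u_t-u^*|$ is bounded by a constant times $r$. For small $\epsilon_*$, this proves (1).

Suppose that $\mathcal M$ halts. If Phase I lasted forever, (C.6) would eventually give $d\zeta/ds\ge1/64$, contradicting (C.4). Thus $\zeta$ reaches $\sqrt\rho/2$.

**Phase II: Escape.** Put $R=|v|+|p|$ and $C_3=4(K+3)$. When Phase I ends, $\rho=4\zeta^2$, so $R\le C_3\zeta^2$ and $C_\kappa r\le\zeta^4$.

While $R\le2C_3\zeta^2$, $C_\kappa r\le\zeta^4$ and $0<\zeta\le1$, equation (C.3) gives
$$R'\le C\zeta^4,\qquad\zeta'\ge(\kappa-C)\zeta^2\ge\tfrac\kappa2\zeta^2.$$
Thus $\zeta$ increases, $r$ decreases, and $2C_3\zeta^2-R$ increases for large $\kappa$. The bounds persist until $\zeta=1$. This happens at a finite $\tau$, and hence at a finite $t$, since $(\log r)'$ is bounded.

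At that moment $|\xi|$ is bounded independently of $\kappa$. For large $\kappa$,
$$G(z)=r^3\big(\tfrac13+\beta+\langle p,V(a)\rangle-\tfrac\kappa3\big)\le-r^3.$$
Passing to the preceding integer time changes $G$ by $O_\kappa(r^4)$. Proposition 6.1 gives
$$E(u_t)-E(u^*)\le-\alpha'r^3+O_\kappa(r^4)<0,$$
which proves (2). ∎

### C.4 Completion of the Proof

If $\sigma$ is constant, one sweep erases the input, so (2) of Theorem 3.1 fails. The non-constant piecewise linear case is Theorem 3.2. Otherwise, take the network of Proposition 6.3.

On a small closed ball about $u^*$, the energy is $C^1$ and its gradient vanishes at fixed points. The fixed points in this ball form a compact definable set. By the facts in Section 2.2, it has finitely many components, and $E$ is constant on each. Hence there is $\delta>0$ such that every fixed point within distance $\delta$ of $u^*$ has energy $E(u^*)$. Shrink $\delta$ so that a sweep maps the closed $\delta$-ball into the interior of the original ball.

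Apply Proposition 6.3 with this $\delta$. Suppose a halting trajectory had a limit point $\bar u$ in the closed $\delta$-ball. By monotonicity and continuity of $E$, a sweep would leave the energy of $\bar u$ unchanged. Then $\bar u$ would be a fixed point with $E(\bar u)<E(u^*)$, a contradiction. The trajectory therefore visits the ball only finitely often. ∎

## Appendix D. Proof of Theorem 3.3

**Lemma D.1.** *Allow each neuron of a Hopfield network its own continuous, non-decreasing, piecewise linear activation. Every bounded trajectory of sweeps converges geometrically.*

*Proof.* The activations are Lipschitz, so their functions $\Psi$ are strongly convex. Writing $E_t=E(u_t)$, we obtain
$$E_{t-1}-E_t\ge c|u_t-u_{t-1}|^2.$$
Let $p_t$ be the pre-activations used in sweep $t$, and set $R(p)=p-W\sigma(p)-b$. Then $p_t$ is bounded, $E_t$ has a finite limit $E_\infty$, and $|R(p_t)|\le C|u_t-u_{t-1}|\to0$.

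The set $Z=R^{-1}(0)$ is thus a non-empty finite union of polyhedra. Hoffman's theorem [18] bounds the distance to a non-empty polyhedron by a constant times the violation of its constraints. Apply it on each closed piece of $R$ meeting $Z$, and use compactness on the other pieces. This gives $\operatorname{dist}(p_t,Z)\le C|R(p_t)|$.

Along a segment, the derivative of $E(\sigma(p))$ is $\langle R(p),(\sigma(p))'\rangle$. Hence
$$|E(\sigma(p))-E(\sigma(\bar p))|\le C|p-\bar p|^2\qquad(\bar p\in Z).$$
In particular, $E\circ\sigma$ is constant on each polyhedron of $Z$. For large $t$, a point of $Z$ nearest to $p_t$ therefore has energy $E_\infty$. Combining the estimates gives
$$E_t-E_\infty\le C(E_{t-1}-E_t).$$
The energy gaps, and then the increments of $u_t$, decay geometrically. ∎

**Lemma D.2.** *Let $\phi,\psi$ act coordinatewise by non-decreasing, positively homogeneous functions. Suppose*
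$$c_k=\phi(Wa_k),\qquad a_{k+1}=\psi(W^\top c_k).$$
*At every coordinate whose function is not linear, the sign of the pre-activation is eventually constant.*

*Proof.* We use induction on $\operatorname{rank}W$. Rank zero is immediate.

*Rescaling.* Discarding terms with opposite signs and applying Cauchy–Schwarz gives
$$\langle\phi(s),s'\rangle\le\langle\phi(s),s\rangle^{1/2}\langle\phi(s'),s'\rangle^{1/2},$$
and likewise for $\psi$. Define non-negative numbers by
$$n_{2k+1}^2=\langle c_k,Wa_k\rangle,\qquad n_{2k+2}^2=\langle c_k,Wa_{k+1}\rangle.$$
The inequality gives $n_j^2\le n_{j-1}n_{j+1}$. Also $|c_k|\le Cn_{2k+1}$, $|a_{k+1}|\le Cn_{2k+2}$ and $n_{j+1}\le Cn_j$.

If some $n_j$ vanishes, the trajectory is eventually zero. Otherwise, $n_{j+1}/n_j$ increases to some $\lambda\in(0,\infty)$. Replacing $W$ by $W/\lambda$ preserves all signs and makes this limit $1$.

The trajectory is now bounded. It consists of sweeps of a bipartite Hopfield network, so Lemma D.1 gives geometric convergence to a fixed pair $(\bar a,\bar c)$. We have $m=\langle\bar c,W\bar a\rangle>0$, since otherwise $n_j$ would decay geometrically although its ratios tend to $1$.

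*Reducing the rank.* Coordinates at which $W\bar a$ or $W^\top\bar c$ is non-zero have eventually constant sign. Discard an initial segment, and replace their activations by the relevant linear branches. For all $s$, we then have
$$\phi(s+W\bar a)=\phi(s)+\bar c,\qquad\langle\phi(s),W\bar a\rangle=\langle s,\bar c\rangle,$$
and the corresponding identities for $\psi$. The second identities give
$$\langle\bar c,Wa_k\rangle=\langle c_k,W\bar a\rangle=\langle\bar c,Wa_{k+1}\rangle.$$
This constant equals its limit $m$. By the first identities, $(a_k-\bar a,c_k-\bar c)$ therefore obeys the same recurrence with
$$W'=W-W\bar a\,\bar c^\top W/m.$$
The kernel of $W'$ contains both $\ker W$ and $\bar a$, so its rank is smaller. Pre-activations at the remaining non-linear coordinates are unchanged. Apply the induction hypothesis. ∎

**Proof of Theorem 3.3.** Two parallel updates form one sweep of a bipartite network on two copies of the neurons. By Lemma D.1, the even and odd states converge. Their deviations from the limits eventually satisfy the recurrence of Lemma D.2. This proves the assertion about pieces.

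For the algorithm, enumerate starting times and assignments of pieces to even and odd steps. Each choice defines a candidate affine orbit starting at the actual state at that time. Its two-step linear part is $D_2WD_1W$, with $D_1,D_2$ diagonal and non-negative. As a product of two positive semidefinite matrices, it has non-negative real eigenvalues.

Along either parity, every rational polynomial in the candidate state is therefore, after finitely many steps, an explicit sum
$$\sum_jp_j(k)\lambda_j^k$$
with real algebraic polynomial coefficients and positive algebraic $\lambda_j$. Either this sum vanishes identically, or its dominant term fixes its sign from a computable index onwards.

We can thus decide whether a candidate stays in its assigned pieces forever. Some candidate does, and it is the true trajectory. The same sign computation decides whether it meets the target set, after checking the finite initial segment. The constant terms of its coordinates are the two limits. ∎

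## References

1. J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *PNAS* 79, 1982. Neurons with graded response have collective computational properties like those of two-state neurons. *PNAS* 81, 1984.
2. H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *J. Comput. System Sci.* 50, 1995.
3. J. Kilian and H. T. Siegelmann. The dynamic universality of sigmoidal neural networks. *Inform. and Comput.* 128, 1996.
4. J. Šíma, P. Orponen and T. Antti-Poika. On the computational complexity of binary and analog symmetric Hopfield nets. *Neural Comput.* 12, 2000.
5. J. Šíma and P. Orponen. General-purpose computation with neural networks: a survey of complexity theoretic results. *Neural Comput.* 15, 2003.
6. P. Orponen. The computational power of discrete Hopfield nets with hidden units. *Neural Comput.* 8, 1996.
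7. J. Šíma and P. Orponen. Continuous-time symmetric Hopfield nets are computationally universal. *Neural Comput.* 15, 2003.
8. P. Koiran. Dynamics of discrete time, continuous state Hopfield networks. *Neural Comput.* 6, 1994.
9. C. M. Marcus and R. M. Westervelt. Dynamics of iterated-map neural networks. *Phys. Rev. A* 40, 1989.
10. A. Kratsios, S. Brugiapaglia, B. J. Kim, G. Cousins and H. Sáez de Ocáriz Borde. Algorithmic foundations of deep learning: complexity-theoretic rates and a characterization of universal approximation. arXiv:2606.26705, 2026.
11. P. Kidger and T. Lyons. Universal approximation with deep narrow networks. *COLT*, 2020.
12. M. S. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoret. Comput. Sci.* 138, 1995.
13. D. S. Graça, M. L. Campagnolo and J. Buescu. Computability with polynomial differential equations. *Adv. Appl. Math.* 40, 2008.
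14. T. Tao. On the universality of potential well dynamics. *Dyn. Partial Differ. Equ.* 14, 2017.
15. L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.
16. A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.
17. Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. *Ann. Oper. Res.* 46, 1993.
18. A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.
19. J. Carr. *Applications of Centre Manifold Theory.* Springer, 1981.
20. S. Kaczmarz. Angenäherte Auflösung von Systemen linearer Gleichungen. *Bull. Int. Acad. Polon. Sci. Lett. A*, 1937. C. Hildreth. A quadratic programming procedure. *Naval Res. Logist. Quart.* 4, 1957.
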